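# Cost-Aware Distributed Graph Augmentation in Multi-Agent Networks: With a Size Bound, the Optimal Ratio Is 1 + 2/k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus and distributed optimization need a strongly connected communication network, and a $k$-connected one if $k-1$ failures are to be tolerated. When the network falls short, the agents must open long-range links. These links are one-way, differ in cost, and carry no message until they are paid for. We determine how much the agents must overpay relative to a central planner. We assume that communication is synchronous with unrestricted message size, that each agent knows the costs of its own candidate links, and that an upper bound $N$ on the number of agents is known. For arbitrary positive integer costs, we give a deterministic protocol that achieves strong connectivity and pays, over all the links it ever uses, at most 3 times the optimum. Its running time is polynomial in $N$ and in the bit length of the costs. For $k$-edge- or $k$-vertex-connectivity, it pays at most $1+2/k$ times the optimum if local computation is unrestricted. These ratios are best possible for every $k$, even for randomized protocols on weakly connected networks of known size. Without a size bound, no deterministic protocol for strong connectivity has a bounded ratio on general digraphs.

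## I. Introduction

Agents that seek agreement, or solve an optimization problem together, need information to flow from each of them to all the others. In a geographically spread system, the short-range network often does not allow this, and long-range links have to be added. Their costs vary with distance and hardware, and a link from $u$ to $v$ need not provide one from $v$ to $u$.

The centralized problem is well studied. When every pair can be linked at the same cost, a minimum augmentation is found in linear time [2]. With general costs the problem is NP-hard [2]. Two arborescences give a 2-approximation [3], a ratio only recently improved by a very small constant [4]. Exact parameterized algorithms are also available [5].

Minimum-cost arborescences can be computed distributively [6], [7], but these algorithms communicate over the candidate edges, including those they do not select. In an augmentation problem, such edges do not yet exist. Charging for communication according to edge costs goes back to [8], in undirected networks.

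Distributed augmentation of one-way networks was studied by Atman and Gusrialdi [9]–[11]. In [10], the agents first connect the network with a non-optimal set of links, and a leader then computes a minimum one. Ramos, Poças and Pequito [1] aim to avoid such spurious links. Their protocol addresses unit costs, and its agents exchange long-range proposals that are not counted in the objective. They leave cost-aware augmentation and resilience to failures as directions for future work. To our knowledge, no previous protocol has a constant-factor guarantee for general costs when every link used must be paid for.

In this paper, we find the optimal guarantee for both of these directions. For synchronous agents that know their own link costs and a bound on the network size, the main contributions are the following.

- A deterministic protocol achieves $k$-connectivity at no more than $1+2/k$ times the optimal cost (Theorem 1). For $k=1$, its local computations take polynomial time. For $k\ge2$, one agent solves a centralized instance exactly, and an approximation algorithm can be substituted at a corresponding loss.
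- No protocol has a smaller ratio, even with randomization and unlimited time, on weakly connected networks of known size (Theorem 2).

We also show that, on general digraphs, deterministic protocols for strong connectivity need the size bound (Proposition 5).

The protocol grows a dual solution as in the classical arborescence and dual ascent algorithms [12], [13], at a common pace as in [14]. It merges components in parallel as in [15], and it ends with a leader as in [10] and a second arborescence as in [3]. Primal-dual algorithms normally discard unneeded edges at the end, which would recover no cost here. The new ingredient is a rule for opening few of the saturated links, whose total cost is at most twice the dual value without any deletion.

## II. Problem Statement

The short-range network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge 2$ agents. There is also a set $\mathcal L\subseteq(\mathcal V\times\mathcal V)\setminus\mathcal E$ of candidate *links*, each with a positive integer cost $c(e)$. We assume neither symmetry nor the triangle inequality. Unless stated otherwise, $\mathcal G$ need not be weakly connected.

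A digraph is *$k$-edge-connected* if it is strongly connected after the deletion of any set of fewer than $k$ edges. It is *$k$-vertex-connected* if it has more than $k$ nodes and is strongly connected after the deletion of any set of fewer than $k$ nodes. The second property implies the first. Our results hold with "$k$-connected" read in either way.

**Minimum-cost augmentation.** *Given that $\mathcal G+\mathcal L$ is $k$-connected, find $F\subseteq\mathcal L$ of minimum cost such that $\mathcal G+F$ is $k$-connected.*

We denote the minimum by $\mathrm{OPT}_k$. The agents operate under the following assumptions.

**Assumption 1.** Each agent has a unique integer ID and knows the IDs of its in- and out-neighbors in $\mathcal G$.

**Assumption 2.** Each agent $u$ knows, for every link $(u,v)\in\mathcal L$, its cost and the ID of $v$. Only $u$ can *open* this link, and $v$ is not told of it beforehand. The cost is paid once, on opening, and is never refunded.

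**Assumption 3.** Time proceeds in synchronous steps $1,2,\dots$. In each step, an agent may open links and send messages of any size along its outgoing edges and opened links. The messages arrive at the end of the step.

**Assumption 4.** The agents know a common bound $N\ge n$.

A protocol has *ratio* $\rho$ if, on every instance, the set $F$ of all links it ever opens makes $\mathcal G+F$ $k$-connected and $c(F)\le\rho\,\mathrm{OPT}_k$. For a randomized protocol, we require connectivity with probability one and the cost bound in expectation.

## III. A Cost-Aware Distributed Augmentation Protocol

The protocol opens links until one agent hears from all the others. That agent then completes the augmentation. We first describe the structure that the agents maintain (Lemma 1) and the procedure that selects links (Proposition 1). We then give the four phases of the protocol, analyze one round (Propositions 2 and 3), and bound the total cost and time (Theorem 1).

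Let $\mathcal B$ be the current network, consisting of $\mathcal E$ and the opened links. We write $u\leadsto v$ if $u$ reaches $v$ in $\mathcal B$. A *target strongly connected component* (t-SCC) is an SCC of $\mathcal B$ that no edge of $\mathcal B$ leaves; isolated SCCs are included. Its *representative* is its agent of smallest ID.

The *territory* of a t-SCC $S$ is the set of agents that reach no other t-SCC. Territories are pairwise disjoint, no edge of $\mathcal B$ leaves a territory, and every agent in the territory of $S$ reaches $S$.

### A. Clusters and routing

The agents maintain a family of sets, called *clusters*, any two of which are nested or disjoint. Initially the clusters are the singletons, and clusters are never removed. The *children* of a cluster are its maximal proper subclusters.

Each cluster $X$ has a *center* $z(X)\in X$ and an integer value $y_X\ge0$, which is zero when $X$ is created. Some non-maximal clusters are *marked*. The *height* of $X$ and the *depth* of $v\in X$ are

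$$h(X)=y_X+\max_{Y\text{ child of }X}h(Y),\qquad d_X(v)=\sum_{Y:\ v\in Y\subseteq X}y_Y,$$

where the maximum is zero for a singleton.

The *load* of a link is the sum of $y_X$ over the clusters that it leaves. A link is *saturated* if its load equals its cost. Let $\mathcal H$ consist of $\mathcal E$ and the saturated links. We maintain four invariants, which hold initially.

- **(I1)** No load exceeds the cost of its link, and $\mathcal B\subseteq\mathcal H$. If $y_X>0$, then $X\ne\mathcal V$ and no edge of $\mathcal E$ leaves $X$.
- **(I2)** Each cluster $X$ lies within one SCC of $\mathcal H$, and $v\leadsto z(X)$ for all $v\in X$.
- **(I3)** In $\mathcal B$, the center $z(X)$ reaches the center of each marked child of $X$, and the tail of each edge of $\mathcal B$ that leaves $X$.
- **(I4)** In the digraph obtained from $\mathcal H[X]$ by contracting the children of $X$, every child is reachable from a marked child.

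**Lemma 1.** *A cluster that meets a t-SCC has its center in that t-SCC. A cluster that meets a territory is contained in it.*

*Proof.* The first claim follows from (I2). For the second, we show that every $v\in X$ reaches the same t-SCCs as $z(X)$. One direction follows from $v\leadsto z(X)$. Conversely, take a path from $v$ to a t-SCC $S$. If it leaves $X$, then $z(X)$ reaches $S$ by (I3). Otherwise $X$ meets $S$, so $z(X)\in S$. ∎

The next procedure connects the center of a cluster to one of its agents. Opening an edge that is already in $\mathcal B$ does nothing and costs nothing.

> **Route$(X,v)$**, for $v\in X$.
>
> 1. If $X$ is a singleton, return.
> 2. In the contracted digraph of (I4), take a shortest path $Y_0,\dots,Y_q$ from the set of marked children to the child containing $v$. Let its edges be $(u_j,w_{j+1})$, with $u_j\in Y_j$ and $w_{j+1}\in Y_{j+1}$. Put $u_q=v$.
> 3. For $j=0,\dots,q$, call Route$(Y_j,u_j)$ and then, if $j<q$, open $(u_j,w_{j+1})$.
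> 4. Mark $Y_1,\dots,Y_q$.

The *net cost* of a call is the cost of the links it opens minus the total height of the clusters it marks, recursive calls included.

**Proposition 1.** *Route$(X,v)$ preserves the invariants and has net cost at most $h(X)-d_X(v)$. Afterwards, $z(Y)\leadsto v$ for every cluster $Y$ with $v\in Y\subseteq X$, and $z(X)$ reaches the tail of every link that the call opened.*

*Proof.* We use induction on $|X|$. For a singleton, $h(X)=d_X(v)$ and there is nothing to prove.

Otherwise, the clusters left by $(u_j,w_{j+1})$ are exactly those $Y$ with $u_j\in Y\subseteq Y_j$. After Route$(Y_j,u_j)$, their centers all reach $u_j$, so opening this edge preserves (I3). The edge belongs to $\mathcal E$ or is saturated, so opening it costs at most $d_{Y_j}(u_j)$.

By (I2), (I3) and induction,

$$z(X)\leadsto z(Y_0)\leadsto u_0\leadsto w_1\leadsto z(Y_1)\leadsto\cdots\leadsto z(Y_q)\leadsto v.$$

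This proves the reachability claims and shows that the new marks respect (I3). The other invariants are unaffected.

Since the path is shortest, $Y_1,\dots,Y_q$ are distinct and were unmarked. The net cost is therefore at most

$$\sum_{j=0}^{q}\big(h(Y_j)-d_{Y_j}(u_j)\big)+\sum_{j=0}^{q-1}d_{Y_j}(u_j)-\sum_{j=1}^{q}h(Y_j)=h(Y_0)-d_{Y_q}(v).$$

Finally, $h(Y_0)\le h(X)-y_X$ and $d_{Y_q}(v)=d_X(v)-y_X$. ∎

### B. The protocol

Fix $0<\varepsilon\le1$. Put $\tau_0=0$ and, for $p\ge1$,

$$a_p=\tau_{p-1}+1,\qquad \tau_p=\lfloor(1+\varepsilon)a_p\rfloor .$$

The protocol runs in *stages* $p=1,2,\dots$. Stage $p$ has threshold $\tau=\tau_p$ and consists of $\lfloor\log_2N\rfloor+1$ *rounds* of $2N$ steps each. Within a round, t-SCCs and territories refer to the start of the round.

> **Phase 1: Computation of territories.**
>
> For $N$ steps, each agent floods along $\mathcal B$ its outgoing edges, its candidate links with their costs, and all changes it has made to clusters. The representative $s$ of each t-SCC $S$ then computes its territory $P$. If $P=\mathcal V$, it goes to Phase 4, and otherwise to Phase 2.

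> **Phase 2: Growth** (a local computation by $s$).
>
> 1. Let $X$ be the union of the maximal clusters that meet $S$. If there are several, mark them all and make $X$ a cluster with center $s$.
> 2. Let $R$ be the set reachable from $s$ by edges of $\mathcal H$ with tails in $P$. If $R\not\subseteq P$, go to Phase 3. Otherwise, if $R\ne X$, mark $X$, make $R$ a cluster with center $s$, and set $X\gets R$.
> 3. If $h(X)=\tau$, wait for the next round; we say that $S$ is *settled*. Otherwise, raise $y_X$ until $h(X)=\tau$ or a link leaving $X$ becomes saturated, and return to line 2.

> **Phase 3: Escape.**
>
> 1. Take a shortest sequence $X=Y_0,\dots,Y_q$ of maximal clusters in $P$ with edges $(u_j,w_{j+1})$ of $\mathcal H$ such that $u_j\in Y_j$, $w_{j+1}\in Y_{j+1}$ for $j<q$, and $w_{q+1}\notin P$.
> 2. For $j=0,\dots,q$, call Route$(Y_j,u_j)$ and then open $(u_j,w_{j+1})$.
> 3. If $q\ge1$, mark $Y_0,\dots,Y_q$ and make their union a cluster with center $s$.

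> **Phase 4: Completion.**
>
> Compute a set $F'\subseteq\mathcal L$ such that $\mathcal B+F'$ is $k$-connected and $c(F')\le\lambda\,\mathrm{OPT}_k$. Open $F'$ and tell all agents to stop.

In Phases 3 and 4, the representative first computes the list of links to open. It floods this list during the last $N$ steps of the round. An agent that receives the list opens its own links on it and forwards the list along all its outgoing edges, old and new.

Exact computation in Phase 4 gives $\lambda=1$. For $k=1$, we obtain $\lambda=1$ in polynomial time. Every agent already reaches $s$, so it suffices to take a minimum-cost out-arborescence rooted at $s$, with the edges of $\mathcal E$ at cost zero [12]. Every feasible augmented network contains an out-arborescence rooted at $s$, so this costs at most $\mathrm{OPT}_1$.

### C. Soundness, cost and time

**Proposition 2.** *The agents can carry out each round from the information they receive. Until Phase 4, the invariants hold and no height exceeds the current threshold.*

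*Proof.* After Phase 1, an agent knows the set $A$ of agents that reach it, together with their outgoing edges. It can therefore tell whether it represents a t-SCC. If it does, then $P$ consists of the agents of $A$ from which no path of $\mathcal B$ leaves $A$. Since $\mathcal G+\mathcal L$ is strongly connected, $P=\mathcal V$ exactly when no candidate link leaves $P$.

Suppose that an agent created or changed a cluster in an earlier round. The cluster was then in its territory, so the agent is reachable from the cluster. If the cluster now lies in $P$, then so does the agent. Hence $s$ knows all clusters in $P$. By Lemma 1, it also knows the loads of all links with tails in $P$.

Phases 2 and 3 use and change only these clusters and links. Thus different representatives do not interfere, and we may treat them one at a time.

In line 1 of Phase 2, the merged clusters have their centers in $S$ and are all marked. Their union therefore satisfies (I2)–(I4).

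In line 2, suppose that $R\subseteq P$. Then no edge of $\mathcal H$ leaves $R$, and all agents of $R$ reach $s$. Hence $R$ is an SCC of $\mathcal H$ and, by (I2), a union of maximal clusters. Each of these is reachable in $\mathcal H[R]$ from $X$, whose center is in $S$. So (I2)–(I4) hold for $R$.

In line 3, we have $X=R\ne\mathcal V$, and no edge of $\mathcal H$ leaves $X$. Thus (I1) is preserved, and any increase is a positive integer. This is the only operation that increases the largest height, and it stops at $\tau$.

In Phase 3, the sequence exists because $R\not\subseteq P$. As in Proposition 1, the opened edges preserve (I3), and $s$ reaches every $z(Y_j)$ and the tail of every opened link. Since $Y_j\subseteq P$, the union of the $Y_j$ satisfies (I2)–(I4). The list reaches each of these tails within $n-1$ steps. The same holds in Phase 4, because $\mathcal B+F'$ is strongly connected. ∎

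Between rounds, call a cluster *live* if it is maximal and meets a t-SCC. Let $\Phi$ be the total height of the clusters that are neither marked nor live. Then $\Phi\ge0$, and initially $\Phi=0$.

**Proposition 3.** *Consider a round with threshold $\tau$ that starts with $\beta\ge2$ t-SCCs and ends with $\beta'$. The cost of the round plus the change in $\Phi$ is at most $2\tau(\beta-\beta')$. Each t-SCC at the end of the round either settled during the round or contains at least two t-SCCs that escaped.*

*Proof.* A settled t-SCC remains a t-SCC, since no link is opened from its territory. An escaping one reaches an agent outside its territory, and hence another of the old t-SCCs. Every final t-SCC contains an old one. If it contains one that escaped, it thus contains a second old one, which cannot have settled. This proves the second claim.

Suppose that $e$ t-SCCs escape, and that $e'$ of them end up inside t-SCCs. Then $\beta-\beta'\ge e-e'/2$.

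Consider one representative $s$. Among the clusters in its territory that were live or are newly created, all but the current maximal cluster containing $s$ are marked. Therefore the clusters marked by Route, and the clusters $Y_1,\dots,Y_q$ of Phase 3, were counted in $\Phi$ at the start of the round. No cluster counted in $\Phi$ changes its height during the round.

By Proposition 1, Route$(Y_j,u_j)$ and the edge $(u_j,w_{j+1})$ together have net cost at most $h(Y_j)$. Marking $Y_1,\dots,Y_q$ removes their heights from $\Phi$. So the cost of an escape exceeds the amount it removes from $\Phi$ by at most $h(Y_0)\le\tau$.

The only clusters that can enter $\Phi$ are the final maximal clusters containing the representatives. Such a cluster is live if its representative is still in a t-SCC. So at most $e-e'$ clusters enter, each of height at most $\tau$. In total, the cost plus the change in $\Phi$ is at most

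$$\tau e+\tau(e-e')\le2\tau(\beta-\beta').\qquad∎$$

**Theorem 1.** *Under Assumptions 1–4, the protocol produces a $k$-connected network and stops within $O(\varepsilon^{-1}N\log N\,\log(2+\mathrm{OPT}_k))$ steps. The links it opens cost at most*

$$\Big(\lambda+\frac{2(1+\varepsilon)(1-1/n)}{k}\Big)\mathrm{OPT}_k .$$

*In particular, $\varepsilon=1/N$ gives ratio $3$ for strong connectivity with polynomial-time local computation. It gives ratio $1+2/k$ for every $k$ with exact computation in Phase 4.*

*Proof.* Let $D=\sum_Xy_X$. By (I1), every feasible set $F$ has at least $k$ links leaving each cluster with $y_X>0$. Summing the loads over $F$ gives, at all times,

$$kD\le\mathrm{OPT}_k.\tag{1}$$

Let $\beta_p$ be the number of t-SCCs at the start of stage $p$, and suppose that $\beta_p\ge2$. We claim that the protocol produces $\beta_p$ disjoint clusters of height at least $a_p$.

A settled t-SCC stays settled for the rest of its stage, because its maximal cluster stays in its territory and no edge of $\mathcal H$ leaves that cluster. By Proposition 3, the number of unsettled t-SCCs at least halves in each round. Hence, if $p\ge2$, all t-SCCs are settled at the end of stage $p-1$.

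In the first round of stage $p$, each representative therefore starts with a cluster of height $\tau_{p-1}$ that no edge of $\mathcal H$ leaves. This also holds for $p=1$, since costs are positive. Each representative raises its cluster by at least one, which proves the claim.

In particular, $(1+\varepsilon)^{p-1}\le a_p\le D\le\mathrm{OPT}_k$. So only one t-SCC remains after $O(\varepsilon^{-1}\log(2+\mathrm{OPT}_k))$ stages. Its territory is $\mathcal V$, and Phase 4 follows. This proves soundness and the time bound.

If $\beta_1=1$, nothing is opened before Phase 4. Otherwise, let $\bar p$ be the last stage with $\beta_{\bar p}\ge2$. Put $\beta_{\bar p+1}=1$, $a_0=0$, and

$$W=\sum_{p=1}^{\bar p}a_p(\beta_p-\beta_{p+1}).$$

By Proposition 3 and $\Phi\ge0$, the cost before Phase 4 is at most $2(1+\varepsilon)W$.

Let $t\ge1$ be an integer. Every cluster of height at least $t$ contains a cluster $Y$ with $h(Y)-y_Y<t\le h(Y)$, namely a minimal one of height at least $t$. Each $Y$ satisfies these inequalities for exactly $y_Y$ integers $t$. By the claim, at least $\beta_p$ clusters satisfy them when $a_{p-1}<t\le a_p$. Thus

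$$D\ge\sum_{p=1}^{\bar p}\beta_p(a_p-a_{p-1})=W+a_{\bar p}.$$

Since $W\le(n-1)a_{\bar p}$, we obtain $W\le(1-1/n)D$. Combining this with (1) and adding the cost of Phase 4 gives the stated bound. For $\varepsilon=1/N$, we have $(1+\varepsilon)(1-1/n)\le1$.

Finally, there are fewer than $2n$ clusters, each increase in Phase 2 saturates a link or reaches the threshold, and an escape calls Route at most once per cluster. So the local computations of Phases 1–3 take polynomial time. ∎

## IV. Optimality of the Protocol

We now show that the ratio $1+2/k$ cannot be improved. We construct a random instance for $k=1$, bound its optimum (Lemma 2), and bound from below what any protocol wastes on it (Lemmas 3 and 4, Proposition 4). Theorem 2 extends the result to every $k$.

The instance contains many chains of agents, and the optimum pays for one link per chain agent. A protocol must pay for three at almost every such agent. The first is opened blindly and leads backwards. The second leads forwards, but to the wrong agent. Only the third is the link that the optimum uses. Two nested copies of a gadget, which we call a lock, force this order of events.

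### A. Construction

Fix $0<\delta\le1/10$. Choose an integer $r$ with $\exp(-\delta r^{\delta}/2)\le\delta$, and put $\Gamma=\lceil r/\delta\rceil$.

For an integer $\kappa\ge2$, let $K=\kappa^2$, let $M$ be the least integer with $\pi:=(1-1/K)^M\le\delta/r$, and let $Q=rM$. Then $\pi\ge\delta/(2r)$. As $\kappa$ grows, $Q$ tends to infinity while $Q/K$ stays bounded. Fix $\kappa$ so large that

$$(Q/K+\Gamma)/\kappa\le\delta\qquad\text{and}\qquad\Gamma\le\delta Q .$$

Finally, put $\ell=\lceil(Q+3)/\delta\rceil$, $m=\lceil1/\delta\rceil$ and $m'=\lceil2\ell^2m/\delta\rceil$. We use rational costs, which can be scaled to integers. A *relay of $v$* is a new agent joined to $v$ by edges in both directions.

**Locks.** A lock with budget $C$ has agents $g_1,\dots,g_{r+1}$, called *gates*. The gate $g_1$ is the *keeper*, and every other gate has an edge to it. The lock also has $Q$ *members*, divided into $r$ *pools* of size $M$. A member is a subnetwork with an *entry* agent and an *exit* agent. The links are as follows.

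- The gate $g_j$ has a *gate link* of cost $C/\Gamma$ to the entry of each member of pool $j$.
- For each member $i$ of pool $j$, there are $K$ batches of relays, all of the same size. Batch 1 consists of relays of $g_{j+1}$, and the other batches of relays of the keeper. We draw $x_i$ uniformly from $\{1,\dots,K\}$ and give the exit of $i$ a unit-cost *batch link* to each relay in batch $x_i$. The member is a *key* if $x_i=1$.
- The keeper has a *bypass* link of cost $C$ to $g_{r+1}$.
- The gate $g_{r+1}$ has unit-cost *door links*. At most a fraction $\delta/(rC)$ of them are *forward* links, specified below. The others are *decoys*, that is, links to new relays of the keeper.

**Blocks.** A *station* is an agent with $m'$ unit-cost links and $m$ *feeders*. A feeder is a new agent whose only edge goes to the station.

A block contains a lock with budget $2\ell$ and batch size $m'$. Each member of this lock is a station with its feeders, the station being both entry and exit.

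The block also contains a *chain* of further stations $t_1,\dots,t_\ell$. Put $t_0=g_{r+1}$. For $0\le i<\ell$, the agent $t_i$ has $m$ forward links, to the feeders of $t_{i+1}$, and $m'-m$ decoys. For $i=0$, these are the door links. The station $t_\ell$ has $m'-1$ decoys and one forward link, which leaves the block.

For $1\le i\le\ell$, one feeder of $t_i$ is chosen uniformly to be *needy*. The link from $t_{i-1}$ to that feeder is *essential*.

**The network.** Take an outer lock with budget $2\ell Q$ and batch size 1, whose members are $Q$ blocks. The entry of a block is its keeper. Its exit is $t_\ell$, and the forward link of $t_\ell$ is the batch link.

The outer lock has a single forward door link. It leads to a new agent $\omega$, which has an edge to the outer keeper. Another new agent $\sigma$ has an edge to every station and every keeper, which makes $\mathcal G$ weakly connected.

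The agent $\omega$ has forward links to $\sigma$, to all gates other than keepers, and to all feeders that are not needy. If there are $f$ of these links, each costs $1/f$. It also has decoys of cost $1/f$ to new relays of the outer keeper, so many that at most a fraction $\delta/(2\ell Qf)$ of its links are forward.

The number $n$ of agents is fixed by these parameters. The IDs are a uniformly random bijection to $\{1,\dots,n\}$, and all random choices are independent.

There are $\ell Q$ essential links. Each is the only way to enter its head, so all of them must be opened. We call the cost of the other opened links the *waste*.

**Lemma 2.** *The instance is always feasible, and $\mathbb E[\mathrm{OPT}_1]\le(1+9\delta)\ell Q$.*

*Proof.* Open the essential links, one batch link from each member of each lock, the link to $\omega$, and the forward links of $\omega$. This costs $Q(\ell+Q+1)+2\le(1+\delta)\ell Q$.

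In each lock, if every pool has a key, open a gate link to one key per pool, at a total cost of at most $\delta C$. Otherwise, which has probability at most $r\pi\le\delta$, open the bypass. The expected cost is at most $2\delta C$ per lock, and $8\delta\ell Q$ in total.

Now the keeper of each block reaches the exit of the block. It follows that every agent reaches the outer keeper, and that the outer keeper reaches $\omega$. Finally, $\omega$ reaches every agent. ∎

### B. Analysis of the waste

Fix a deterministic protocol that achieves strong connectivity on all these instances. We order opened links by step, breaking ties by IDs.

To *cut* a link means that it can still be opened but delivers nothing to its head. The *solo run* of a block, of a station with its feeders, or of $\omega$ is the run in which we cut all links entering it from outside, as well as the link entering $\sigma$. In such a run, the messages of $\sigma$ depend only on its own ID and on the set of IDs of its out-neighbors.

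We use the following consequence of the random IDs several times.

**(G)** Suppose that the links of an agent all have the same cost, and that a fraction $\varphi$ of them are forward. Suppose also that its history in some run is unchanged when the IDs of the heads of these links are permuted. Then the probability that one of the first $j$ links it opens is forward is at most $j\varphi$.

Indeed, given the history, the IDs of the forward heads form a uniformly random subset of the agent's list.

The *reference run* for the lock of a block is the solo run of that block. For the outer lock, it is the run in which the forward links of $\omega$ are cut. In both cases, a member behaves as in its solo run until its gate link is opened, and it can send messages out only through its batch links.

Let $\theta_i$ be the first step at which member $i$ opens one of these batch links in its solo run, with $\theta_i=\infty$ if it never does. Let $T$ be the $\lceil(1-\delta)Q\rceil$-th smallest of $\theta_1,\dots,\theta_Q$.

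**Lemma 3.** *For a lock with budget $C$, the following holds in its reference run with probability at least $1-3\delta$. If the first forward door link is opened at step $t$, then either $t>T$, or the gates have wasted at least $C$ by the end of step $t$.*

*Proof.* We show that each of three events fails with probability at most $\delta$.

*(a) Some pool has no key $i$ with $\theta_i<T$.*

The joint law of the $\theta_i$ is the same for all values of the $x_i$, since we can exchange the IDs of batches. So, given the $\theta_i$, the members are keys independently with probability $1/K$.

Let $e_j$ count the members of pool $j$ with $\theta_i<T$. Then $\sum_je_j\le(1-\delta)rM$. By convexity, (a) fails with probability

$$\prod_{j=1}^r\big(1-(1-1/K)^{e_j}\big)\le\exp(-r\pi^{1-\delta})\le\exp(-\delta r^\delta/2)\le\delta .$$

*(b) None of the first $\Gamma$ opened gate links goes to a key $i$ at a step before $\theta_i$.*

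Write $\theta_i(x)$ for the value of $\theta_i$ when $x_i=x$. Call $i$ *extreme* if fewer than $\kappa$ values $x$ satisfy $\theta_i(x)\ge\theta_i(1)$. By symmetry among the batches, this has probability at most $\kappa/K=1/\kappa$, and it is independent of $x_i$. So some key is extreme with probability at most $Q/(K\kappa)$.

Now fix a member $i$ and all random choices except $x_i$, and suppose that $i$ is not extreme. Suppose also that, when $x_i=1$, the $b$-th gate link goes to $i$ at a step $t'<\theta_i(1)$. For every $x$ with $\theta_i(x)\ge\theta_i(1)$, the member likewise sends nothing out through step $t'$. The run outside it is therefore the same through that step, and the $b$-th gate link again goes to $i$.

There are at least $\kappa$ such values $x$. Hence the probability that the $b$-th gate link goes to $i$ before $\theta_i$, and that $i$ is a non-extreme key, is at most $1/\kappa$ times the probability that this link goes to $i$. Summing over $i$ and over $b\le\Gamma$ gives at most $\Gamma/\kappa$. Thus (b) fails with probability at most $(Q/K+\Gamma)/\kappa\le\delta$.

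*(c) For every $j\le r$, if we also cut the bypass and the gate links of pool $j$, then none of the first $C$ opened door links is forward.*

With these cuts, the only agents that can influence $g_{r+1}$ are $\sigma$, the gates $g_{j+1},\dots,g_{r+1}$, their relays, and the agents in the keys of pools $j,\dots,r$. Their initial knowledge is unchanged when the IDs of the heads of the door links are permuted. By (G) and a union bound over $j$, (c) fails with probability at most $\delta$.

Assume (a)–(c). Suppose that $t\le T$ and that the gates have wasted less than $C$ through step $t$. Then the bypass is unopened, and the gates have opened fewer than $\Gamma$ gate links and fewer than $C$ decoys.

Let $j$ be a pool given by (a). By (b), no gate link to a key of this pool is opened before step $t$. So $g_{r+1}$ acts through step $t$ exactly as in the run of (c). But a forward link is among its first $C$ door links, which is a contradiction. ∎

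Now consider the solo run of a block, and let $\theta$ be the step at which $t_\ell$ opens its forward link. If $\theta<\infty$, let $w$ be the waste of the block through step $\theta$, and put $\Delta=\max\{0,2\ell-w\}$. If $\theta=\infty$, put $\Delta=0$.

**Lemma 4.** $\mathbb E[\Delta]\le11\delta\ell$.

*Proof.* By (G), with probability at least $1-2\ell^2m/m'\ge1-\delta$, no chain station has a forward link among the first $2\ell$ links it opens in its own solo run. With probability at least $1-4\delta$, this event and that of Lemma 3 both hold. Assume that they do, that $\theta<\infty$, and that $w<2\ell$.

Suppose that $t_i$, with $i\ge1$, opens its first forward link by step $\theta$. Then $t_{i-1}$ opened a forward link at an earlier step. Otherwise $t_i$ would still be in its solo run and would have opened $2\ell$ decoys.

Starting from $i=\ell$, we conclude that $t_0,\dots,t_\ell$ open their first forward links in this order. By Lemma 3, $t_0$ does so after step $T$.

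Let $\theta'_i$ be the step at which $t_i$ first opens a link in its solo run. If $\theta'_i\le T$, it opens that link in the run of the block as well, and the link is a decoy.

Let $U$ count the $i\in\{1,\dots,\ell\}$ with $\theta'_i>T$. Let $U'$ count the $i\in\{0,\dots,\ell-1\}$ for which the first forward link opened by $t_i$ is essential. We have shown that $w\ge(\ell-U)+(\ell-U')$ under the assumptions above. Hence

$$\mathbb E[\Delta]\le8\delta\ell+\mathbb E[U]+\mathbb E[U'].$$

The solo run of the block does not depend on which feeders are needy, since that choice affects only the list of $\omega$. So $\mathbb E[U']\le\ell/m\le\delta\ell$.

For each $i$, the variables $\theta'_i,\theta_1,\dots,\theta_Q$ are exchangeable. Indeed, we can exchange the IDs of any two of these stations, together with those of their feeders and link heads, without changing what $\sigma$ knows. Among $Q+1$ values, at most $\delta Q+1$ can strictly exceed $\lceil(1-\delta)Q\rceil$ of the others. Thus

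$$\Pr[\theta'_i>T]\le\frac{\delta Q+1}{Q+1}\le2\delta,$$

and $\mathbb E[U]\le2\delta\ell$. ∎

**Proposition 4.** *The expected waste is at least $(2-23\delta)\ell Q$.*

*Proof.* By (G), with probability at least $1-\delta$, none of the first $2\ell Qf$ links that $\omega$ opens in its solo run is forward. With probability at least $1-4\delta$, this event and that of Lemma 3 for the outer lock both hold. We claim that the waste is then at least

$$2\ell Q(1-2\delta)-\sum_{i=1}^Q\Delta_i,\tag{2}$$

where $\Delta_i$ is the value of $\Delta$ for block $i$. We may assume that the total waste is less than $2\ell Q$.

The protocol must open the link to $\omega$, say at step $t$. Through that step, $\omega$ is in its solo run. It opens no forward link there, because it would first have wasted $2\ell Q$ on decoys. So the actual run agrees with the reference run through step $t$, and Lemma 3 gives $T<t$.

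At least $(1-\delta)Q$ blocks have $\theta_i\le T$. Fewer than $\Gamma\le\delta Q$ outer gate links are opened. Hence at least $(1-2\delta)Q$ blocks have $\theta_i<\infty$ and follow their solo runs through step $\theta_i$. Each of them wastes at least $2\ell-\Delta_i$, which proves (2).

The waste is always nonnegative. By Lemma 4, its expectation is therefore at least

$$2\ell Q(1-2\delta)(1-4\delta)-11\delta\ell Q\ge(2-23\delta)\ell Q.\qquad∎$$

**Theorem 2.** *Under Assumptions 1–4, for every $k\ge1$, no deterministic or randomized protocol has ratio less than $1+2/k$. This holds even if $\mathcal G$ is weakly connected, $n$ is known exactly, and time and computation are unlimited.*

*Proof.* Take $k$ copies of one sample of the random instance, called layers. Join the $k$ copies of each agent by edges in both directions. The resulting network is weakly connected.

Open an optimal strong connectivity augmentation in every layer. If fewer than $k$ nodes are deleted, some layer is intact, and every surviving node is joined in both directions to its copy in that layer. So the network is $k$-vertex-connected. By Lemma 2,

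$$\mathbb E[\mathrm{OPT}_k]\le k(1+9\delta)\ell Q.$$

Consider a protocol for the layered instances and fix its random bits. There are finitely many instances, so for almost every choice of bits the protocol is correct on all of them.

In the original instance, each agent can simulate its $k$ copies, opening a link as soon as one copy of it is opened. This achieves strong connectivity. By Proposition 4, the layered protocol spends at least $(2-23\delta)\ell Q$ in expectation on copies of non-essential links.

The set of copies of a needy feeder can be entered only by the $k$ copies of its essential link. All of these must be opened, which costs $k\ell Q$ in total. The ratio is therefore at least

$$\frac{k+2-23\delta}{k(1+9\delta)}.$$

Letting $\delta\to0$ completes the proof. ∎

### C. The role of the size bound

The protocol of [1] does not use Assumption 4. With general costs, the assumption cannot simply be dropped. The following proof uses Ramsey's theorem in the manner of [16]. Its instances are not weakly connected.

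**Proposition 5.** *Under Assumptions 1–3 alone, no deterministic protocol for strong connectivity has a finite ratio on general digraphs.*

*Proof.* Suppose that a protocol has ratio $\rho$, and fix an integer $m>3\rho$. A *hub* is an agent $z$ with a set $I$ of $m$ relays and with links of cost $m$ to a set $O$ of $m$ other IDs. A *loop* at $u\in O$ is a directed cycle of edges through $u$ and new agents, together with a unit-cost link $(u,z)$.

Consider a loop of length at least $t+2$ that receives no outside message before step $t$. It opens nothing through step $t$, even if $u$ is given further links to agents outside the loop. To see this, insert the heads of the links of $u$ into the cycle, just after the successor of $u$. The history of $u$ before step $t$ is unchanged. But this network is strongly connected, so its optimum is zero and nothing may be opened.

Now run a hub. Whenever $z$ opens a link to some $u\in O$, say at step $t$, attach a loop of length $t+2$ at $u$, choosing new IDs by a fixed rule. By the previous paragraph, this is consistent with the run so far. Let $J\subseteq O$ be the set of heads to which $z$ ever opens a link.

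We claim that $J\ne O$. Otherwise, take a head contacted last and give it unit-cost links to all other heads. The run is unchanged until that contact, so the protocol pays at least $m^2$. The optimum of this instance is less than $3m$, which contradicts $m>3\rho$.

Take two hubs $z_1,z_2$ with disjoint supplies of IDs for their loops, and draw their sets $I$ and $O$ from a third infinite set of IDs. Write $A<A'$ if every element of $A$ is smaller than every element of $A'$. Color each pair $A<A'$ of $m$-sets by two pieces of data:

- the positions of $J$ within $O$, for hub 1 with $(I,O)=(A,A')$;
- the positions of $J$ within $O$, for hub 2 with $(I,O)=(A',A)$.

By Ramsey's theorem, there is an infinite set of IDs on which this color is constant. Within it, choose $m$-sets $A_1<O_2<O_1<A_2$. The color determines proper subsets $J_1\subset O_1$ and $J_2\subset O_2$.

Let $I_1$ be $O_2\setminus J_2$, padded to size $m$ from $A_1$. Let $I_2$ be $O_1\setminus J_1$, padded from $A_2$. The two hubs, with their loops at $J_1$ and $J_2$, form a feasible instance, since each hub has a link to a relay of the other. Yet each follows its own run and never opens such a link. This contradicts correctness. ∎

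## V. Illustrative Example

Consider four agents with edges $(4,1),(4,2),(4,3)$ and link costs

$$c(2,1)=1,\qquad c(1,2)=c(2,3)=2,\qquad c(3,4)=4.$$

The optimum for $k=1$ is $\{(1,2),(2,3),(3,4)\}$, of cost 8. With $N=4$ and $\varepsilon=1/4$, the first three thresholds are 1, 2 and 3. The initial t-SCCs are $\{1\}$, $\{2\}$ and $\{3\}$.

In stage 1, agent 2 saturates $(2,1)$ and escapes through it. The territory of agent 1 becomes $\{1,2\}$, and the cluster $\{2\}$ contributes its height 1 to $\Phi$.

In stage 2, agent 1 saturates $(1,2)$. The head of this link lies in its territory, so the link is not opened. Instead, agent 1 forms the cluster $X=\{1,2\}$, of height 2, in which only $\{1\}$ is marked.

In stage 3, raising $y_X$ to 1 saturates $(2,3)$, which leaves the territory. The escape opens $(1,2)$ and $(2,3)$ and marks $\{2\}$. Its cost, 4, equals $h(X)=3$ plus the unit released from $\Phi$.

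Agent 3 is now the only t-SCC and completes the network with $(3,4)$. The total cost is 9.

## VI. Conclusions

For synchronous one-way networks with a known size bound, in which every link used is paid for, the optimal ratio for distributed $k$-connectivity augmentation is exactly $1+2/k$. For strong connectivity, the optimal ratio 3 is attained in polynomial time. The lower bound comes from missing information rather than computational hardness, and the relative overhead vanishes as the required resilience grows.

Our protocol floods topology information, and it remains open how quickly the same ratio can be attained with short messages. It is also open whether weak connectivity or randomization allows a constant ratio without a size bound, and whether Euclidean costs allow a ratio below 3.
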